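# Exact minimax prediction for autoregression with infinitely many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic minimax risk of predicting the next value of a stationary time series from the same realization. The series is assumed to have exponential tails and homoscedastic martingale difference innovations with bounded conditional density. Every non-deterministic Gaussian series qualifies. The parameters are the coefficients on the orthonormalized past, that is, the rescaled partial autocorrelations. On Sobolev ellipsoids of every positive smoothness the minimax risk is given by Pinsker's formula, and a single prediction method attains it on all of them. No mixing, ergodicity or bounds on the spectral density are required. The result extends to other classes with polynomially decreasing approximation errors, and to dynamic regression with a correlated Gaussian input whose own approximation errors decrease polynomially.

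## 1. Introduction

Consider a centered, strictly stationary series $\{y(t)\}$ with finite variance. Orthonormalizing $y(t-1),y(t-2),\dots$ in this order gives variables $x_1(t),x_2(t),\dots$ and the canonical representation

$$y(t)=\sum_{k=1}^\infty\beta_kx_k(t)+\epsilon(t),\tag{1}$$

where $\epsilon(t)$ is the linear innovation and $\sigma^2=E\epsilon^2(t)>0$. Let $\sigma_k^2$ be the mean squared error of the best linear predictor based on $k$ lags. Then $\beta_k/\sigma_{k-1}$ is the $k$th partial autocorrelation, and

$$T_k=T_k(\beta)=\sum_{j>k}\beta_j^2=\sigma_k^2-\sigma^2$$

is the error of approximation by an autoregression of order $k$.

We observe $y(1),\dots,y(n)$ and wish to predict $y(n+1)$. The risk of a predictor $\hat y$, which may be any function of the observations, is

$$\mathcal R[\hat y]=E[\hat y-y(n+1)]^2-\sigma^2.$$

We seek the smallest possible maximal risk when $\beta$ belongs to a given class, such as the ellipsoid

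$$\mathcal B_\alpha(L)=\Big\{\beta:\sum_k k^{2\alpha}\beta_k^2\le L^2\Big\},\qquad\alpha>0.$$

Although (1) looks like a regression with orthonormal regressors, the $x_k(t)$ depend on the unknown law of the series. Also, the same path supplies both the estimates and the regressors at time $n+1$. Finally, for $\alpha<1/2$ the ellipsoids contain long-memory, non-invertible and non-ergodic series, so sample covariances need not converge to their expectations.

Our main result is that none of this affects the minimax risk to first order. Under conditions on the innovations and the marginal tails, that risk is asymptotically the same as in the Gaussian sequence model with noise variance $\sigma^2/n$, for every $\alpha>0$. It is attained without knowledge of $\alpha$, $L$ or $\sigma^2$.

The proof uses a determinant bound in place of a law of large numbers. The innovations prevent the sample covariance matrix of $D$ lags from having a log-determinant much below $D\ln\sigma^2$. Its expectation has a log-determinant only slightly above this value. By concavity, the sample covariance matrices of different parts of the path must therefore nearly agree outside a random subspace of small dimension. Our method detects the exceptional directions as they appear and learns them separately.

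Two lines of earlier work are relevant. The first concerns exact constants and starts with Pinsker [14]. Goldenshluger and Tsybakov [4] proved Pinsker's formula for prediction in regression with independent observations, under conditions that require $\alpha>1/2$, and gave an adaptive version in [3]. They also proved the upper bound for dynamic regression with white input. They noted that the available minimax theory for autoregression, due to Goldenshluger and Zeevi [5], covers only exponentially decreasing coefficients and gives no exact constants. Sharp results are known for spectral density estimation [2], as is asymptotic equivalence to white noise [6]. These concern short-memory series and do not give the prediction risk.

The second line concerns efficient order selection. Shibata [16] identified the benchmark $\min_k(T_k+\sigma^2k/n)$ for predicting an independent copy of the series, and Ing and Wei [9] showed that AIC attains it for the same realization. Both assume a spectral density bounded above and below, and orders $o(\sqrt n)$. Jirak and Köstenberger [10] treat independent-realization prediction with much more general innovations than ours, under weak dependence and similar spectral and order restrictions. Lin [13] studies model averaging for possibly integrated autoregressions, and Poskitt [15] studies autoregressive fits to fractional and non-invertible series. The efficiency in this literature is relative to a given family of predictors. Han, Jana and Wu [7] obtain minimax prediction rates without mixing for finite-state Markov chains. We are not aware of an earlier exact minimax constant for model (1) on $\mathcal B_\alpha(L)$, for any $\alpha$.

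## 2. Main results

Let $\mathcal F_t$ be the $\sigma$-field generated by the series up to time $t$, and let $\kappa$ be a positive constant.

**Assumption 1.** $E[\epsilon(t)\mid\mathcal F_{t-1}]=0$, $E[\epsilon^2(t)\mid\mathcal F_{t-1}]=\sigma^2$, and the conditional law of $\epsilon(t)$ given $\mathcal F_{t-1}$ has a density bounded by $\kappa$.

**Assumption 2.** $E\exp(|y(t)|/\kappa)\le3$.

Every Gaussian series with $\sigma^2>0$ satisfies both assumptions for some $\kappa$.

Our benchmark is the risk of the best monotone filter in the sequence model:

$$r_n(\beta)=\inf_{1\ge\lambda_1\ge\lambda_2\ge\dots\ge0}R_n(\lambda,\beta),\qquad R_n(\lambda,\beta)=\sum_k\Big[(1-\lambda_k)^2\beta_k^2+\frac{\sigma^2}{n}\lambda_k^2\Big].$$

For $0=\omega_0\le\omega_1\le\dots$, summation by parts gives

$$\sum_{k\ge1}\omega_k\beta_k^2=\sum_{k\ge0}(\omega_{k+1}-\omega_k)T_k(\beta).\tag{2}$$

Thus $r_n(\beta)$ is a non-decreasing function of the approximation errors.

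Call a class $\mathcal B\subset\ell_2$ *ordered* if, together with $\beta$, it contains every $\beta^\circ$ with $T_k(\beta^\circ)\le T_k(\beta)$ for all $k\ge0$. Call it *regular* if the numbers $\bar T_k=\sup_{\mathcal B}T_k$ are positive and finite and, for some positive $c_1,c_2,\gamma_1,\gamma_2$,

$$c_1(k/j)^{\gamma_1}\le\bar T_j/\bar T_k\le c_2(k/j)^{\gamma_2},\qquad1\le k\le j.\tag{3}$$

By (2), $\mathcal B_\alpha(L)$ is ordered and regular. So is the approximation class

$$\mathcal A_\alpha(L)=\{\beta:T_k(\beta)\le L^2(k+1)^{-2\alpha}\text{ for all }k\ge0\}.$$

Put $r_n(\mathcal B)=\sup_{\mathcal B}r_n(\beta)$. For fixed $\sigma>0$ and $\kappa\ge\max(4\sigma,1/\sigma)$, let $\mathcal R[\hat y;\mathcal B]$ be the supremum of the risk over all series satisfying Assumptions 1 and 2 with $\beta\in\mathcal B$.

To define the prediction method we need an operation that we call *capping at level $c>0$*. Given $z_1,z_2,\ldots\in\mathbb R^D$, put $\tilde G_0=0$ and, recursively,

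$$K_{t-1}=\ker(cI-\tilde G_{t-1}),\qquad\tilde z_t=s_t\operatorname{Proj}_{K_{t-1}^\perp}z_t,\qquad\tilde G_t=\tilde G_{t-1}+\tilde z_t\tilde z_t',$$

where $s_t$ is the largest number in $[0,1]$ for which $\tilde G_t\preceq cI$. The vector $\tilde z_t$ depends only on $z_1,\dots,z_t$. For $D=1$ this amounts to sampling until a prescribed amount of information is reached, as in [11].

Let $n\ge100$, $\eta=1/\ln n$, $N=\lfloor\eta n\rfloor$ and $m=n-3N$. Consider the integer intervals

$$I_0=(N,2N],\qquad I_1=(2N,n-N],\qquad I_2=(n-N,n],$$

of lengths $N$, $m$ and $N$. For every order $1\le D\le N/2$ we construct a feature vector in three stages.

*(a) Orthonormalization.* Let $\phi_D(t)=(y(t-1),\dots,y(t-D))'$. Write $N^{-1}\sum_{I_0}\phi_D(t)\phi_D(t)'=AA'$ with $A$ lower triangular, and put

$$z(t)=A^{-1}\phi_D(t),\qquad G_i=\sum_{I_i}z(t)z(t)',\quad i=1,2.$$

These matrices are almost surely invertible by Lemma 1 below. Separately for $i=1,2$, cap the vectors $z(t)$, $t\in I_i$, at level $e^{2\eta}|I_i|$ to obtain $\tilde z(t)$.

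*(b) Least squares.* Put $\hat\theta=G_1^{-1}\sum_{I_1}z(t)y(t)$. Let $W$ be spanned by the vectors $G_1^{-1}(z(t)-\tilde z(t))$, $t\in I_1$, and by the eigenvectors of $G_1/m$ with eigenvalues outside $[e^{-2\eta},e^{2\eta}]$.

*(c) Features.* Divide $\{1,\dots,D\}$ into weakly geometric blocks (cf. [3]) with endpoints

$$k_0=0,\qquad k_j=\min\{D,\ k_{j-1}+\lfloor\eta k_{j-1}\rfloor+1\}.$$

There are $J=O(\ln^2n)$ blocks. Let $\Pi_1,\dots,\Pi_J$ be the corresponding coordinate projections, and let $P$ be the orthogonal projection onto $(\Pi_1W+\dots+\Pi_JW)^\perp$. For $t\in I_2$ define

$$f_D(t)=\big(\tilde z(t)'P\Pi_1\hat\theta,\ \dots,\ \tilde z(t)'P\Pi_J\hat\theta;\ z(t)-P\tilde z(t)\big)\in\mathbb R^{J+D}.$$

The first $J$ features serve to learn the filter, and the others to learn the exceptional directions. We combine them by exponential weighting with a Gaussian prior (cf. [17]). Let $\pi$ be the law of $(D,w)$, where $D$ is uniform on the admissible orders and, given $D$, $w$ is standard normal in $\mathbb R^{J+D}$. Put $B=\ln^2n$, write $[\cdot]_B$ for truncation to $[-B,B]$, and for $t\in I_2$ set

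$$d\pi_t\propto\exp\Big\{-\frac1{8B^2}\sum_{s\in I_2,\,s<t}(y(s)-w'f_D(s))^2\Big\}d\pi,\qquad g_t=\int[w'f_D(t)]_B\,d\pi_t.$$

Here $\pi_t$ is a finite mixture of Gaussian laws, and $g_t$ is a function of $y(1),\dots,y(t-1)$. Finally, as in [7] (see also [18]), we apply these functions to the most recent observations and average:

$$\hat y_*=\frac1N\sum_{t\in I_2}g_t\big(y(n-t+2),\dots,y(n)\big).\tag{4}$$

The predictor $\hat y_*$ depends only on the data.

**Theorem 1.** (i) *Let Assumptions 1 and 2 hold. There is $C$, depending only on $\kappa$, such that for all $n\ge100$ and all integers $1\le D\le N/2$,*

$$\mathcal R[\hat y_*]^{1/2}\le\Big(1+\frac C{\ln n}\Big)r_n(\beta)^{1/2}+C\Big(T_D+\frac{D}{n\ln^2n}+\frac{\ln^{13}n}{n}\,\Gamma_n(D)\Big)^{1/2},\tag{5}$$

*where*

$$\Gamma_n(D)=1+\sum_{k=0}^{D-1}T_k+\frac{D^2}n.\tag{6}$$

(ii) *For every regular class $\mathcal B$,*

$$\mathcal R[\hat y_*;\mathcal B]\le r_n(\mathcal B)(1+o(1)),\qquad n\to\infty.$$

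The next theorem shows that no other method does better on an ordered regular class.

**Theorem 2.** *For every ordered regular class $\mathcal B$,*

$$\inf_{\hat y}\mathcal R[\hat y;\mathcal B]\ge r_n(\mathcal B)(1+o(1)),\qquad n\to\infty.$$

*This remains true if the supremum is restricted to Gaussian autoregressions of finite order.*

**Corollary 1.** *The predictor $\hat y_*$ is asymptotically minimax on all ordered regular classes simultaneously. In particular, for all $\alpha,L>0$ and $p=2\alpha+1$,*

$$\inf_{\hat y}\mathcal R[\hat y;\mathcal B_\alpha(L)]\sim\Big(\frac{\alpha}{\alpha+1}\Big)^{2\alpha/p}(pL^2)^{1/p}\Big(\frac{\sigma^2}n\Big)^{2\alpha/p},\tag{7}$$

$$\inf_{\hat y}\mathcal R[\hat y;\mathcal A_\alpha(L)]\sim\frac{\pi/p}{\sin(\pi/p)}\,(2\alpha L^2)^{1/p}\Big(\frac{\sigma^2}n\Big)^{2\alpha/p}.\tag{8}$$

To obtain (7), recall from [14] that on $\mathcal B_\alpha(L)$ the function $R_n(\lambda,\beta)$ has a saddle point with a non-increasing filter, and that its value is equivalent to the right side of (7).

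For (8), the supremum of $r_n(\beta)$ is attained when all the constraints are equalities. Then $\beta_k^2\sim2\alpha L^2k^{-p}$ is decreasing, so the coordinatewise optimal filter is monotone and $r_n(\beta)=\sum_k\beta_k^2/(1+n\beta_k^2/\sigma^2)$. Comparison with $\int_0^\infty(1+x^p)^{-1}dx=(\pi/p)/\sin(\pi/p)$ gives the formula.

The polynomial condition (3) is used to make the remainder in (5) negligible. For exponentially decreasing coefficients, (5) gives only $O(n^{-1}\ln^{13}n)$, and we claim no exact constant there. We have not optimized the logarithmic factors.

## 3. Dynamic regression with correlated input

Let $\{(y(t),u(t))\}$ be centered and strictly stationary, and let $\mathcal F_t$ now be generated by both series. Suppose that (1) holds with $x_k(t)$ obtained by orthonormalizing $u(t-1),u(t-2),\dots$, and that

$$E[\epsilon(t)\mid\mathcal F_{t-1}]=0,\qquad E[\epsilon^2(t)\mid\mathcal F_{t-1}]=\sigma^2.\tag{9}$$

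For a white input of unit variance, $\beta$ is the impulse response, as in [4]. Both series are observed for $t=1,\dots,n$. Define $\hat y_*$ as before, with $\phi_D(t)=(u(t-1),\dots,u(t-D))'$ and with both series shifted in (4). Let $\beta^u$ denote the canonical coefficients of $u$ on its own past.

**Theorem 3.** (i) *Let (9) hold, let $y$ satisfy Assumption 2, and let $u$ satisfy Assumptions 1 and 2 with respect to its own past. Then (5) holds, with $T_k(\beta^u)$ in place of $T_k$ in (6).*

(ii) *Let $u$ be a fixed non-deterministic Gaussian series with $T_k(\beta^u)=O(k^{-\gamma})$ for some $\gamma>0$. Let the $\epsilon(t)$ be i.i.d. $\mathcal N(0,\sigma^2)$, $\sigma>0$, and independent of $u$. Then the minimax risk over any ordered regular class $\mathcal B$ is $r_n(\mathcal B)(1+o(1))$, and $\hat y_*$ attains it.*

Part (i) allows feedback from the output to the input. In part (ii) the lower bound applies to predictors that know the input spectrum, whereas $\hat y_*$ does not use it. For correlated regressors, [4] conjectured that a particular predictor based on sample orthonormalization is asymptotically minimax. Theorem 3 shows that unknown correlations cost nothing to first order in the dynamic model, but it makes no assertion about that predictor.

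## 4. Examples

Suppose that $T_k(\beta)\sim L^2k^{-2\alpha}$. Then $r_n(\beta)$ is equivalent to the right side of (8). This follows from (2), since setting finitely many weights equal to one costs $O(1/n)$. The sequences whose approximation errors do not exceed those of $\beta$ form an ordered regular class with $r_n(\mathcal B)=r_n(\beta)$. Hence $r_n(\beta)$ bounds the asymptotic risk of $\hat y_*$ at the given series, and is also the minimax risk on this class.

Here are three examples with i.i.d. $\mathcal N(0,\sigma^2)$ innovations.

*Fractional noise.* With memory parameter $0<|\nu|<1/2$, the partial autocorrelations are $\nu/(k-\nu)$ [8]. Thus $T_k\sim\sigma^2\nu^2/k$ and

$$\mathcal R[\hat y_*]\le\frac\pi2\,\frac{|\nu|\sigma^2}{\sqrt n}(1+o(1)).$$

*A non-invertible moving average.* For $y(t)=\epsilon(t)-\epsilon(t-1)$ we have $T_k=\sigma^2/(k+1)$. The risk is at most $(\pi/2+o(1))\sigma^2/\sqrt n$.

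*A non-ergodic series.* Let $y(t)=Z+\epsilon(t)$, where $Z\sim\mathcal N(0,\sigma^2)$ is independent of the innovations. Again $T_k=\sigma^2/(k+1)$, and the same bound holds, although the covariances cannot be estimated consistently from one path.

In each case the bound is $\pi/4$ times Shibata's benchmark $\min_k(T_k+\sigma^2k/n)$. All three series lie outside the assumptions of [9,10,16].

## 5. Proofs

### 5.1. Proof of Theorem 1

We prove part (i) in the setting of Theorem 3(i), of which it is the case $u=y$. In Steps 1–5, $C$ denotes constants depending only on $\kappa$.

**1.** We begin with the determinant bound.

**Lemma 1.** *Let $u$ satisfy Assumptions 1 and 2. Let $S$ be the average of $\phi_D(t)\phi_D(t)'$ over $M\ge\max(3,2D)$ consecutive times, and let $\Sigma=ES$. Then $S$ is almost surely invertible and*

$$\ln\det\Sigma-E\ln\det S\le C\sum_{k<D}T_k(\beta^u)+C\Big(1+\frac{D^2}M\Big)\ln^2M.$$

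**Proof.** Let $e(t)$ be the innovations of $u$. The density bound implies $Ee^2(t)\ge1/(12\kappa^2)$, so we may rescale to $Ee^2(t)=1$. Since $u(t)-e(t)$ is a conditional expectation of $u(t)$, we have $Ee^4(t)\le C$. For any $a$ determined by the values of $u$ before time $t$, the density bound and Jensen's inequality give

$$E|e(t)+a|^{-1/2}\le C,\qquad E\ln|e(t)+a|\ge-C.\tag{10}$$

Let $\mathrm{RSS}_k$ be the residual sum of squares in the regression of $u(t)$ on $\phi_k(t)$, $t=1,\dots,M$. A Gram determinant is the product of the successive squared residual lengths. Order the lags from the oldest to the most recent and use stationarity. This gives $\det\Sigma=\prod_{k<D}(1+T_k(\beta^u))$, and shows that $\det(MS)$ is a product of factors distributed as $\mathrm{RSS}_0,\dots,\mathrm{RSS}_{D-1}$. As $DM^{-1/2}\le1+D^2/M$, it suffices to prove

$$-E\ln(\mathrm{RSS}_k/M)\le C(k/M+M^{-1/2})\ln^2M,\qquad k<D.\tag{11}$$

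Put $H_t=\sum_{s=1}^t\phi_k(s)\phi_k(s)'$. Then $\det H_k$ is the squared determinant of the Hankel matrix $(u(i+j-k-1))_{i,j\le k}$. In each leading principal submatrix, the lower right entry has a later time index than every other entry. The ratio of two successive leading minors is therefore of the form $e(t)+a$ considered in (10). By induction all these minors are non-zero almost surely, and $E\ln\det H_k\ge-Ck$.

The Hadamard and Jensen inequalities give $E\ln\det H_M\le k\ln(CM)$. For $t>k$ put $h_t=\phi_k(t)'H_{t-1}^{-1}\phi_k(t)$, with $h_t=0$ if $k=0$. Since $1+h_t=\det H_t/\det H_{t-1}$,

$$\sum_{t=k+1}^ME\ln(1+h_t)\le Ck\ln M.\tag{12}$$

Write $\operatorname{av}$ for the average over $k<t\le M$. The recursive residual identity for least squares [1] states that

$$Z:=\frac{\mathrm{RSS}_k}{M-k}=\operatorname{av}\frac{(e(t)+a_t)^2}{1+h_t},$$

where $e(t)+a_t$ is the error in predicting $u(t)$ from the fit to the first $t-1$ rows. Thus $a_t$ is determined by the past. The variable

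$$v_t=\frac{(e(t)+a_t)^2}{1+a_t^2}$$

has conditional mean one and is at most $1+e^2(t)$. We have

$$Z\ge\operatorname{av}\frac{v_t}{1+h_t}\ge1-\operatorname{av}\ln(1+h_t)+\operatorname{av}\frac{v_t-1}{1+h_t}.$$

The last term is an average of martingale differences with bounded variances. Hence

$$E(1-Z)_+\le C(k\ln M/M+M^{-1/2}).\tag{13}$$

It remains to control very small values of $Z$. Put $X=-\operatorname{av}\ln(e(t)+a_t)^2$. By convexity and (10), $Ee^{X/4}\le C$, so $E(X-4\ln M)_+\le C/M$. The arithmetic–geometric mean inequality gives $-\ln Z\le X+\operatorname{av}\ln(1+h_t)$. Use this when $Z<1/2$, and use $-\ln Z\le2(1-Z)_+$ otherwise. In both cases

$$-\ln Z\le8(1-Z)_+\ln M+(X-4\ln M)_++\operatorname{av}\ln(1+h_t).$$

Now (12), (13) and $\ln(M/(M-k))\le2k/M$ yield (11). □

**2.** Fix $D$ and write $\Gamma=\Gamma_n(D)$. Let $S_i$ be the average of $\phi_D\phi_D'$ over $I_i$. For $i=1,2$, let $e^{\ell_{i1}}\ge\dots\ge e^{\ell_{iD}}$ be the eigenvalues of $G_i/|I_i|$, which are those of $S_0^{-1}S_i$. Then

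$$\sum_j\ln\cosh\frac{\ell_{ij}}2=\ln\det\frac{S_0+S_i}2-\frac12\ln\det S_0-\frac12\ln\det S_i.$$

By concavity the first term on the right has expectation at most $\ln\det\Sigma$. Lemma 1 therefore bounds the expectation of the left side by $C\Gamma\ln^3n$. Since $(|\ell|-\eta)_+\le C\eta^{-1}\ln\cosh(\ell/2)$, the variables $Y_i=\sum_j(|\ell_{ij}|-\eta)_+$ satisfy

$$EY_i\le C\Gamma\ln^4n,\qquad i=1,2.\tag{14}$$

The next lemma shows that capping changes the regressors in few directions.

**Lemma 2.** *Cap a finite sequence $\{z_t\}$ at level $c$, and let $r$ be the dimension of the last space $K_t$. Then the vectors $z_t-\tilde z_t$ span a space of dimension at most $2r$. The product of the $r$ largest eigenvalues of $G=\sum_tz_tz_t'$ is at least $c^r$.*

**Proof.** Since $\tilde z_t\perp K_{t-1}$, we have $K_{t-1}\subset K_t$. On $K_{t-1}^\perp$ the matrix $cI-\tilde G_{t-1}$ is positive definite. Subtracting $\tilde z_t\tilde z_t'$ creates a kernel there of dimension at most one, and of dimension exactly one if $s_t<1$. Thus $s_t<1$ at most $r$ times. Every $z_t-\tilde z_t$ lies in the sum of the last kernel and $\operatorname{span}\{z_t:s_t<1\}$. This proves the first assertion.

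Let $t_1<\dots<t_r$ be the times at which the kernel grows, and choose unit vectors $v_i\in K_{t_i}\cap K_{t_i-1}^\perp$. If $v\in v_i+\operatorname{span}\{v_j:j>i\}$, then $v'\tilde z_t=s_tv'z_t$ for all $t\le t_i$. As $\tilde G_{t_i}v_i=cv_i$,

$$v'Gv\ge v'\tilde G_{t_i}v\ge c.$$

The determinant of $(v_i'Gv_j)_{i,j\le r}$ is the product over $i$ of the minima of $v'Gv$ on these affine spaces. It is therefore at least $c^r$. Eigenvalue interlacing completes the proof. □

Apply Lemma 2 on $I_i$. It gives $\sum_{j\le r}\ell_{ij}\ge2\eta r$, and so $r\le Y_i/\eta$. Also, at most $Y_1/\eta$ of the $|\ell_{1j}|$ exceed $2\eta$. With $V=\operatorname{span}\{z(t)-\tilde z(t):t\in I_2\}$, we obtain

$$\dim W\le3Y_1/\eta,\qquad\dim V\le2Y_2/\eta.\tag{15}$$

**3.** We now bound the estimation error outside the exceptional directions. Put $\mu_k(t)=\sum_{j\le k}\beta_jx_j(t)$ and $\tau(t)=\sum_{j>D}\beta_jx_j(t)$, so that $E\tau^2(t)=T_D$.

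Because $A$ is triangular, for $k\le D$ we can write $\mu_k(t)=z(t)'\theta^{(k)}$, where $\theta^{(k)}$ is $\mathcal F_{2N}$-measurable and supported on the first $k$ coordinates. Put $\theta=\theta^{(D)}$. Since $N^{-1}\sum_{I_0}z(t)z(t)'=I$,

$$E\sum_{j>k}\theta_j^2\le E\|\theta-\theta^{(k)}\|^2=\frac1N\sum_{I_0}E(\mu_D(t)-\mu_k(t))^2=\sum_{k<j\le D}\beta_j^2.\tag{16}$$

Let $\xi=m^{-1}\sum_{I_1}\tilde z(t)\epsilon(t)$. The vectors $\tilde z(t)$ are bounded and $\mathcal F_{t-1}$-measurable. By (9) and the definition of capping,

$$E[\xi\mid\mathcal F_{2N}]=0,\qquad E\xi\xi'\preceq e^{2\eta}\sigma^2m^{-1}I.\tag{17}$$

Let $Q$ be the spectral projection of $G_1/m$ for the interval $[e^{-2\eta},e^{2\eta}]$. Define

$$\zeta=Q(mG_1^{-1}-I)\xi+QG_1^{-1}\sum_{I_1}z(t)\tau(t),\qquad\theta^\circ=\theta+\xi+\zeta.$$

The first term of $\zeta$ has norm at most $C\eta\|\xi\|$. The second has squared norm at most $\|QG_1^{-1}Q\|\sum_{I_1}\tau^2(t)$. Therefore

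$$E\|\zeta\|^2\le C(\eta^2D/n+T_D),\qquad E\|\theta^\circ\|^2\le C.\tag{18}$$

On the other hand,

$$\hat\theta=\theta+mG_1^{-1}\xi+G_1^{-1}\sum_{I_1}z(t)\tau(t)+G_1^{-1}\sum_{I_1}(z(t)-\tilde z(t))\epsilon(t).$$

The last term and the range of $I-Q$ lie in $W$. Hence $\hat\theta-\theta^\circ\in W$, and

$$P\Pi_j\hat\theta=P\Pi_j\theta^\circ,\qquad j=1,\dots,J.\tag{19}$$

Fix a monotone filter $\lambda$. Put $\bar\lambda_j=\lambda_{k_{j-1}+1}$ and $\Lambda=\sum_j\bar\lambda_j\Pi_j$. The diagonal of $\Lambda$ is non-increasing and dominates $(\lambda_1,\dots,\lambda_D)$. By (2) and (16),

$$E\|(I-\Lambda)\theta\|^2\le\sum_k(1-\lambda_k)^2\beta_k^2.$$

If exactly $l$ of the $\lambda_k^2$ exceed a given level, then at most $(1+\eta)l$ diagonal entries of $\Lambda^2$ do so. Integrating over the level gives $\operatorname{tr}\Lambda^2\le(1+\eta)\sum_k\lambda_k^2$. Thus, by (17),

$$E\|(\Lambda-I)\theta+\Lambda\xi\|^2\le(1+C\eta)R_n(\lambda,\beta).$$

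Together with (18) and (19), this proves

$$\big(E\|P(\Lambda\hat\theta-\theta)\|^2\big)^{1/2}\le(1+C\eta)R_n(\lambda,\beta)^{1/2}+C(\eta^2D/n+T_D)^{1/2}.\tag{20}$$

**4.** Next consider the exponential weights. For $|a|\le B$, the function $x\mapsto\exp\{-(a-x)^2/(8B^2)\}$ is concave on $[-B,B]$. Since truncation is a contraction,

$$\exp\Big\{-\frac{([y(t)]_B-g_t)^2}{8B^2}\Big\}\ge\int\exp\Big\{-\frac{(y(t)-w'f_D(t))^2}{8B^2}\Big\}d\pi_t.$$

Multiply over $t\in I_2$. The right sides telescope to a single integral with respect to $\pi$. Keep only our fixed $D$, which has prior probability at least $1/n$, and evaluate the Gaussian integral. With $\Psi=\sum_{I_2}f_D(t)f_D(t)'$ we obtain, simultaneously for all $w$,

$$\sum_{I_2}([y(t)]_B-g_t)^2\le\sum_{I_2}(y(t)-w'f_D(t))^2+4B^2\big\{\|w\|^2+\ln\det(I+\Psi)+2\ln n\big\}.\tag{21}$$

By (19) and capping, each of the first $J$ diagonal entries of $\Psi$ is at most $e^{2\eta}N\|\theta^\circ\|^2$. Let $\Psi_2$ be the remaining $D\times D$ diagonal block. Since

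$$z(t)-P\tilde z(t)=(z(t)-\tilde z(t))+(I-P)\tilde z(t),$$

the rank $q$ of $\Psi_2$ is at most $\dim V+J\dim W$. By (14) and (15), $Eq\le C\Gamma\ln^7n$. Moreover $\Psi_2\preceq2G_2+2e^{2\eta}NI$, so

$$\ln\det(I+\Psi_2)\le\sum_{j\le q}\ln\big(1+2Ne^{\ell_{2j}}+2Ne^{2\eta}\big)\le Cq\ln n+Y_2.$$

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using (18) and Jensen's inequality for the first $J$ entries, we conclude that

$$E\ln\det(I+\Psi)\le C\Gamma\ln^8n.\tag{22}$$

**5.** In (21) choose $w=(\bar\lambda_1,\dots,\bar\lambda_J;\theta)$. Then $E\|w\|^2\le J+C$, and

$$w'f_D(t)=\mu_D(t)+\tilde z(t)'P(\Lambda\hat\theta-\theta)$$

is $\mathcal F_{t-1}$-measurable. By (9), Minkowski's inequality and the bound $\sum_{I_2}\tilde z(t)\tilde z(t)'\preceq e^{2\eta}NI$,

$$\frac1N\sum_{I_2}E(y(t)-w'f_D(t))^2-\sigma^2\le\Big[T_D^{1/2}+e^\eta\big(E\|P(\Lambda\hat\theta-\theta)\|^2\big)^{1/2}\Big]^2.\tag{23}$$

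By convexity and stationarity, the predictor (4) satisfies

$$\mathcal R[\hat y_*]+\sigma^2\le\frac1N\sum_{I_2}E(y(t)-g_t)^2\le\frac1N\sum_{I_2}E([y(t)]_B-g_t)^2+4E\big[y^2(1)\mathbf 1\{|y(1)|>B\}\big].$$

The last term is at most $C/n$ by Assumption 2. Insert (20)–(23), note that $B^2/N\le Cn^{-1}\ln^5n$, and take the infimum over $\lambda$. This proves (5).

**6.** Let $\mathcal B$ be regular, and put $d_n=\min\{k\ge1:\bar T_k\le k/n\}$. For some $c>0$ and all large $n$,

$$n^c\le d_n\le n^{1-c},\qquad r_n(\mathcal B)\asymp d_n/n.\tag{24}$$

The first assertion follows from (3). For the second, the filter $\mathbf 1\{k\le d_n\}$ gives the upper bound. Distinguishing the cases $\lambda_k\ge1/2$ and $\lambda_k<1/2$ gives $r_n(\beta)\ge\frac14\min(\sigma^2k/n,T_k)$. Taking $k=d_n-1$ yields the lower bound.

Choose $D=D_n=\lceil d_n\ln n\rceil$. By (3) and (24), uniformly on $\mathcal B$,

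$$T_D=o(d_n/n),\qquad D/(n\ln^2n)=o(d_n/n),\qquad\Gamma_n(D)=O(d_nn^{-c'})\tag{25}$$

for some $c'>0$. Part (ii) now follows from (5). □

### 5.2. Proof of Theorem 2

We use a Gaussian prior, as in [14], but place it on the ordinary autoregressive coefficients. By scaling, assume $\sigma=1$. Choose $\beta\in\mathcal B$, depending on $n$, with $r_n(\beta)\sim r_n(\mathcal B)$.

**1.** Let $T^*$ be the greatest convex minorant of the sequence $T_k(\beta)$, $k\ge0$. It is non-negative and tends to zero. The numbers $b_k=T^*_{k-1}-T^*_k$ are therefore non-negative and non-increasing. By maximality, $T_k^*=T_k$ for $k=0$ and whenever $b_k>b_{k+1}$.

For the monotone filter $\lambda_k=nb_k/(1+nb_k)$, identity (2) shows that the bias is unchanged when $\beta_k^2$ is replaced by $b_k$. Hence

$$r_n(\beta)\le\sum_k\frac{b_k}{1+nb_k}.\tag{26}$$

Since $\mathcal B$ is ordered, it contains every sequence whose tails are bounded by $T^*$.

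**2.** Fix $0<\delta<1/2$ and put $\bar b_k=\min\{b_k,1/(\delta n)\}$. This truncation reduces each term of (26) by at most the factor $1+\delta$. The terms with $k>D_n$ contribute $o(d_n/n)$, by (25).

Let $d$ be the largest integer with $\sum_{d<k\le D_n}\bar b_k\ge d_n^{2/3}/n$. By (24) and (26), $d$ exists and is positive for large $n$. By maximality this sum is $o(d_n/n)$. Put $s_k=(1-\delta)\bar b_k>0$ for $k\le d$. Then

$$v_n:=\sum_{k\le d}\frac{s_k}{1+ns_k}\ge(1-2\delta-o(1))\,r_n(\mathcal B).\tag{27}$$

Let $\vartheta\sim\mathcal N(0,S)$, where $S=\operatorname{diag}(s_1,\dots,s_d)$, and write $\vartheta(z)=\sum_k\vartheta_kz^k$. Let $\Theta_n$ be the set on which

$$\sum_{j>k}\vartheta_j^2\le(1-\delta)T_k^*\ \text{ for all }k\ge0,\qquad\max_{|z|=1}|\vartheta(z)|\le\eta.$$

We claim that $\Pr(\Theta_n)\to1$. Kolmogorov's inequality gives

$$\max_k\Big|\sum_{k<j\le d}(\vartheta_j^2-s_j)\Big|=O_P(\sqrt d/n)=o_P(d_n^{2/3}/n),$$

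which implies the first condition by the choice of $d$.

For the second, Bernstein's inequality for trigonometric polynomials shows that the maximum modulus of a polynomial of degree $d$ is at most twice its maximum modulus on $\lceil2\pi d\rceil$ equally spaced points. A union bound then gives $\max|\vartheta(z)|=O_P(\sqrt{d\ln n/n})=o_P(\eta)$. This proves the claim.

For $\vartheta\in\Theta_n$ consider the stationary Gaussian autoregression

$$y(t)=\vartheta'\phi_d(t)+\epsilon(t).\tag{28}$$

Its transfer function $\psi(z)=(1-\vartheta(z))^{-1}=\sum_j\psi_jz^j$ has modulus between $(1+\eta)^{-1}$ and $(1-\eta)^{-1}$ on the unit circle. For large $n$, its approximation error of order $k$ is at most

$$E\Big(\sum_{j>k}\vartheta_jy(t-j)\Big)^2\le(1-\eta)^{-2}\sum_{j>k}\vartheta_j^2\le T_k^*.$$

Its canonical coefficients therefore belong to $\mathcal B$. Its variance is at most 4, so Assumptions 1 and 2 hold with the prescribed $\kappa$.

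**3.** We remove the dependence of the initial distribution on $\vartheta$. Let $\bar y$ follow (28) for $t>-N$, with $\bar y(t)=0$ for $t\le-N$, and let $\bar\phi_d(t)$ be its vector of lags.

For $\vartheta\in\Theta_n$ the series $y-\bar y$ is independent of $\bar y$. Since $\psi=\sum_l\vartheta^l$ and $\vartheta^l$ has degree at most $ld$, for $t\ge1$ and large $n$ we have

$$\big(E(y(t)-\bar y(t))^2\big)^{1/2}\le\Big(\sum_{j>N}\psi_j^2\Big)^{1/2}\le\sum_{l>N/d}\eta^l\le n^{-2}.$$

Thus the covariance matrices of $y$ and $\bar y$ on $\{1,\dots,n\}$ differ by at most $n^{-3}$ in trace norm. The first has all eigenvalues at least $1/4$. The total variation distance between the two Gaussian laws consequently tends to zero, uniformly on $\Theta_n$.

Under (28) the risk of $\hat y$ equals $E(\hat y-\vartheta'\phi_d(n+1))^2$. For any fixed $a>0$ it follows that, uniformly in $\hat y$,

$$\frac{\mathcal R[\hat y;\mathcal B]}{v_n}\ge\bar E\min\Big\{\frac{(\hat y-\vartheta'\bar\phi_d(n+1))^2}{v_n},\,a\Big\}-o(1).$$

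Here $\hat y$ is applied to $\bar y$, and $\bar E$ includes integration over the unrestricted Gaussian prior.

Given all the $\bar y(t)$, $t\le n$, the variable $\vartheta'\bar\phi_d(n+1)$ is Gaussian with variance

$$U=\bar\phi_d(n+1)'(S^{-1}+G)^{-1}\bar\phi_d(n+1),\qquad G=\sum_{-N<t\le n}\bar\phi_d(t)\bar\phi_d(t)'.$$

The truncated loss is minimized at the conditional mean, by symmetry and unimodality. With an independent standard normal $Z$, we obtain

$$\inf_{\hat y}\frac{\mathcal R[\hat y;\mathcal B]}{v_n}\ge\bar E\min\{UZ^2/v_n,\,a\}-o(1).\tag{29}$$

**4.** It remains to bound $U$ from below. Let $\bar\epsilon(t)=\epsilon(t)\mathbf 1\{-N<t\le n\}$. On $\Theta_n$, Parseval's identity gives, for every $w\in\mathbb R^d$,

$$w'Gw\le\|w*\psi*\bar\epsilon\|^2\le(1-\eta)^{-2}\|w*\bar\epsilon\|^2\le(1-\eta)^{-2}\|w\|^2\max_\omega F(\omega),$$

where

$$F(\omega)=\sum_{|s-t|<d}\bar\epsilon(s)\bar\epsilon(t)\cos((s-t)\omega).$$

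For fixed $\omega$ this is a Gaussian quadratic form with mean $n+N$, whose matrix has Frobenius norm at most $2\sqrt{dn}$. Hence

$$\Pr\{|F(\omega)-n-N|>x\sqrt{dn}\}\le Ce^{-cx}$$

with absolute constants. The grid argument of Step 2 gives $\max_\omega|F(\omega)-n-N|=O_P(\sqrt{dn}\ln n)=o_P(n)$. Thus $G\preceq(1+o_P(1))nI$, and

$$U\ge(1-o_P(1))\sum_{k\le d}\frac{s_k}{1+ns_k}\,\bar y^2(n+1-k).$$

With $\epsilon$ in place of $\bar y$, the last sum has mean $v_n$ and variance at most $2v_n/n=o(v_n^2)$. For $\vartheta\in\Theta_n$ and $t\ge1$ we have $E(\bar y(t)-\epsilon(t))^2\le4\eta^2$, so the replacement changes the square root of the sum by $o_P(\sqrt{v_n})$. Therefore $U\ge(1-o_P(1))v_n$.

The lower limit of (29) is thus at least $E\min\{Z^2,a\}$. Use (27), and let $a\to\infty$ and $\delta\to0$. □

### 5.3. Proof of Theorem 3

Part (i) was proved in Section 5.1. Under the conditions of part (ii), relations (25) remain valid with $\beta^u$ in (6). This gives the upper bound.

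For the lower bound let $\sigma=1$, and use the prior of Section 5.2 directly on the canonical coefficients: $\beta=(\vartheta,0,0,\dots)$. It belongs to $\mathcal B$ with probability tending to one. Given the whole input and $y(1),\dots,y(n)$, the posterior is Gaussian. Hence (29) holds with

$$U=x(n+1)'\Big(S^{-1}+\sum_{t=1}^nx(t)x(t)'\Big)^{-1}x(n+1),\qquad x(t)=(x_1(t),\dots,x_d(t))'.$$

Each $x(t)$ is standard normal, $U\le x(n+1)'Sx(n+1)$, and $\operatorname{tr}S\le(1+1/\delta)v_n$. So $U/v_n$ is bounded in $L_2$, and it suffices to prove $EU\ge(1-o(1))v_n$.

Put $G^+=\sum_{t=1}^{n+N}x(t)x(t)'$ and $H=N^{-1}\sum_{t=n+1}^{n+N}x(t)x(t)'$. Adding observations can only decrease the posterior covariance. Shifting time by $0,\dots,N-1$ and averaging therefore gives

$$EU\ge E\operatorname{tr}\big[(S^{-1}+G^+)^{-1}H\big].$$

Both $G^+/(n+N)$ and $H$ have expectation $I$. For either matrix, with eigenvalues $e^{\ell_j}$, the quantity $E\sum_j(e^{\ell_j}-1-\ell_j)$ equals minus the expected log-determinant, which is bounded by Lemma 1. Let $q$ be the total number of $\ell_j$ outside $[-\eta,\eta]$ for the two matrices. By (25),

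$$Eq\le C\Gamma_n(D_n)\ln^5n=o(d_n).$$

We have $G^+\preceq e^\eta(n+N)I+Q_1$ and $H\succeq e^{-\eta}(I-Q_2)$, where $Q_1\succeq0$, $Q_2$ is an orthogonal projection, and both have rank at most $q$. Adding $Q_1$ to $S^{-1}+e^\eta(n+N)I$ decreases its inverse by a positive semidefinite matrix of rank at most $q$. All the inverses involved have norm at most $\|S\|\le1/(\delta n)$. Consequently,

$$EU\ge e^{-\eta}\Big(\sum_{k\le d}\frac{s_k}{1+e^\eta(n+N)s_k}-\frac{2Eq}{\delta n}\Big)=(1-o(1))v_n.$$

The proof is completed by (27) and (29), as before. □

## References

[1] R.L. Brown, J. Durbin, J.M. Evans, Techniques for testing the constancy of regression relationships over time, J. Roy. Statist. Soc. Ser. B 37 (1975) 149–192.

[2] S. Efromovich, Data-driven efficient estimation of the spectral density, J. Amer. Statist. Assoc. 93 (1998) 762–769.

[3] A. Goldenshluger, A. Tsybakov, Adaptive prediction and estimation in linear regression with infinitely many parameters, Ann. Statist. 29 (2001) 1601–1619.

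[4] A. Goldenshluger, A. Tsybakov, Optimal prediction for linear regression with infinitely many parameters, J. Multivariate Anal. 84 (2003) 40–60.

[5] A. Goldenshluger, A. Zeevi, Nonasymptotic bounds for autoregressive time series modeling, Ann. Statist. 29 (2001) 417–444.

[6] G.K. Golubev, M. Nussbaum, H.H. Zhou, Asymptotic equivalence of spectral density estimation and Gaussian white noise, Ann. Statist. 38 (2010) 181–214.

[7] Y. Han, S. Jana, Y. Wu, Optimal prediction of Markov chains with and without spectral gap, arXiv:2106.13947.

[8] J.R.M. Hosking, Fractional differencing, Biometrika 68 (1981) 165–176.

[9] C.-K. Ing, C.-Z. Wei, Order selection for same-realization predictions in autoregressive processes, Ann. Statist. 33 (2005) 2423–2474.

[10] M. Jirak, G. Köstenberger, Sharp oracle inequalities and universality of the AIC and FPE, arXiv:2406.13513.

[11] T.L. Lai, D. Siegmund, Fixed accuracy estimation of an autoregressive parameter, Ann. Statist. 11 (1983) 478–485.

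[12] T.L. Lai, C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982) 154–166. (The source of the device, used in (12), of bounding leverages by a log-determinant.)

[13] T.-C. Lin, Model averaging prediction for possibly nonstationary autoregressions, Working Paper 23-08, Federal Reserve Bank of Philadelphia, 2023.

[14] M.S. Pinsker, Optimal filtering of square integrable signals in Gaussian white noise, Problems Inform. Transmission 16 (1980) 120–133.

[15] D.S. Poskitt, Autoregressive approximation in nonstandard situations: the fractionally integrated and non-invertible cases, Ann. Inst. Statist. Math. 59 (2007) 697–725.

[16] R. Shibata, Asymptotically efficient selection of the order of the model for estimating parameters of a linear process, Ann. Statist. 8 (1980) 147–164.

[17] V. Vovk, Competitive on-line statistics, Internat. Statist. Rev. 69 (2001) 213–248.

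[18] Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence, Ann. Statist. 27 (1999) 1564–1599.
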